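# Optimal Simulation of Element-wise Kernels from Copies of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a wide neural network is an element-wise function of the covariance matrix of its inputs. Zhao, Pozas-Kerstjens, Rebentrost and Wittek showed that a normalized element-wise polynomial of degree $N$ in an unknown state can be simulated as a Hamiltonian, for time $t$ and to error $\epsilon$, from $O(N^2t^2/\epsilon)$ copies. For the kernel of $n$ data points, normalization multiplies this cost by $n^{2N-2}$. We give a collective algorithm that simulates any fixed polynomial kernel from $O\big(t^2/\epsilon+n^{1-1/N}(t^2/\epsilon)^{1/N}\big)$ copies, with a circuit of size polynomial in the number of copies. For every polynomial kernel with nonnegative coefficients and small enough error, we prove a matching lower bound, with absolute constants that cover the dependence on the degree and the coefficients. For unrestricted states, we replace $N^2$ by an explicit quantity of size at most $N/2$, which is again optimal for every nonnegative polynomial. Finally, at fixed time and error, ReLU kernels of any depth need a number of copies sublinear in $n$, with an exponent that must tend to one as the error vanishes.

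## I. Introduction

Bayesian inference with an infinitely wide neural network is Gaussian process regression with a recursively defined kernel [2]. A quantum linear-system solver can carry out this regression if it can evolve a register under the kernel matrix. Zhao et al. [1] proposed generating that evolution from copies of a density matrix $\rho$ that encodes the input covariance. Their main theorem treats polynomials $P(\rho)$ built from Hadamard products and diagonal outer products. It simulates $e^{-itP(\rho)}$ from $O(N^2t^2/\epsilon)$ copies, where $N$ is the degree. The coefficients $c$ of $P$ are left implicit there. Since their scale can be traded against $t$, we read the bound as $O(N^2\|c\|_1^2t^2/\epsilon)$.

The case $N=1$ is density matrix exponentiation [4], for which $\Theta(t^2/\epsilon)$ copies are optimal [5,6]. The method has since been extended to Hermitian-preserving linear maps [7] and, by grouping copies into blocks, to general polynomials [8]. These results already lower the bound of Ref. [1] to $O(N\|c\|_1^2t^2/\epsilon)$, which is the best general bound we know of.

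In the intended application, the main cost is the factor $\|c\|_1^2$. With $n$ data points the entries of $\rho$ have size $1/n$, so the kernel requires $n^{N-1}\rho^{\odot N}$, and this factor is $n^{2N-2}$. Preparing Hadamard powers by postselection [9] succeeds with probability only $n^{1-N}$. Element-wise transforms of block encodings [10] also carry the normalization $\|c\|_1$.

In this paper we couple the target to all subsets of the copies at once. Our main result concerns a kernel function $f(z)=\sum_{r=1}^Na_rz^r$ with $a_r\ge0$ and $f(1)=1$, and states whose diagonal entries are at most $1/n$. We show that simulating $\sum_ra_rn^{r-1}\rho^{\odot r}$ takes

$$
\Theta\left(N+\max_{1\le s\le N}\left(\frac{n^{s-1}\,t^2f^{(s)}(1)^2}{s!\,\epsilon}\right)^{1/s}\right)\tag{1}
$$

copies, with absolute implied constants (Theorems 2 and 4). The upper bound holds for all $t$ and $\epsilon$, and never exceeds $O(nN^2+f'(1)^2t^2/\epsilon)$. The exponential dependence on the degree therefore disappears. The lower bound holds for $t\ge1$ and $\epsilon\le\epsilon_0a_N/N^3$, where $\epsilon_0$ is an absolute constant. Theorems 1 and 3 give the corresponding answer in the unrestricted setting of Ref. [1], and Theorem 5 treats ReLU networks.

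Several of our tools come from estimation theory. The coupling is an operator-valued U-statistic, analyzed through the Hoeffding decomposition [12,13]. Recent variance bounds for scalar quantum U-statistics appear in Refs. [14,15]. Collision rates of the form $n^{1-1/N}$ are known for estimating Rényi entropies [16] and, at fixed order, nonlinear observables of amplitude-encoded data [17]. Matching labels against many stored copies is used in Ref. [11] to prepare Hadamard product states in an oracle model. Our lower bounds borrow the use of moment-matched ensembles from this literature [16–18]. They are also related to the observation that an accurate programmable processor barely disturbs its program [19].

## II. Background

### A. Kernels of deep networks

Consider $n$ inputs of equal norm, and let $K^l$ be the covariance matrix at layer $l$ of an infinitely wide ReLU network. The state $\rho=K^0/\operatorname{tr}K^0$ has diagonal entries $1/n$. By Refs. [2,3],

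$$
\frac{K^L_{jk}}{\operatorname{tr}K^L}=\frac1nf_L(n\rho_{jk}),\tag{2}
$$

where $f_L$ is a composition of $L$ maps $z\mapsto1-\gamma_l+\gamma_l\kappa(z)$. The numbers $\gamma_l\in(0,1]$ are determined by the input norm and the weight and bias variances, and

$$
\kappa(z)=\frac{\sqrt{1-z^2}+z(\pi-\arccos z)}{\pi},\qquad\kappa'(z)=\frac12+\frac{\arcsin z}{\pi}.
$$

The Taylor coefficients of $\kappa$ are nonnegative, and they are positive for $z$ and for every even power. Also $\kappa(1)=\kappa'(1)=1$. Hence $f_L$ has the same positivity properties, with $f_L(1)=1$ and $f_L'(1)\le1$.

### B. Hamiltonian simulation from copies

The two products of Ref. [1] are $(A\odot B)_{jk}=A_{jk}B_{jk}$ and $(A\oslash B)_{jk}=A_{jj}B_{kk}$. By induction, any product of copies of a $d$-dimensional state $\rho$ has the form

$$
\rho^{[\alpha]}_{jk}=\rho_{jj}^{\alpha_1}\rho_{kk}^{\alpha_2}\rho_{jk}^{\alpha_3},
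$$

where either $\alpha_1=\alpha_2=0$ or $\alpha_1,\alpha_2\ge1$. Its degree is $|\alpha|=\alpha_1+\alpha_2+\alpha_3\ge1$. We consider

$$
P(\rho)=\sum_{|\alpha|\le N}c_\alpha\rho^{[\alpha]},\qquad p(x)=\sum_\alpha|c_\alpha|x^{|\alpha|},
$$

with $c_{(\alpha_2,\alpha_1,\alpha_3)}=\bar c_\alpha$, so that $P(\rho)$ is Hermitian. A *Hadamard polynomial* is one of the form $\sum_rc_r\rho^{\odot r}$.

An *$m$-copy simulator* is a channel, independent of $\rho$, that takes $\rho^{\otimes m}$ and a target register and returns the target. It has error $\epsilon\in(0,1]$ if, for every admissible $\rho$, the induced channel on the target is within $2\epsilon$ in diamond norm of conjugation by $U=e^{-itP(\rho)}$.

For an operator $Y$ on the copies and the target, define

$$
\langle Y\rangle=\operatorname{tr}_{\rm copies}[(\rho^{\otimes m}\otimes1)Y],\qquad\|Y\|_\rho=\|\langle Y^\dagger Y\rangle\|^{1/2}.
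$$

If $\Psi$ purifies $\rho^{\otimes m}$, then $\|Y\|_\rho$ is the maximum of $\|Y(\Psi\otimes\chi)\|$ over unit vectors $\chi$, so it is a seminorm. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants in $O$, $\Omega$ and $\lesssim$ are absolute unless stated otherwise.

## III. Collective element-wise operations

We start from the modified swap operators of Ref. [1], written as

$$
S_\alpha=\sum_{j,k}|j\rangle\langle j|^{\otimes\alpha_1}\otimes|k\rangle\langle k|^{\otimes\alpha_2}\otimes|k\rangle\langle j|^{\otimes\alpha_3}\otimes|j\rangle\langle k|.
$$

The last factor acts on the target, and we call the other $|\alpha|$ factors *slots*. The operator $S_\alpha$ is a partial permutation of basis states, so $\|S_\alpha\|\le1$. It satisfies $\langle S_\alpha\rangle=\rho^{[\alpha]}$.

For $m\ge N$, let $\hat S_\alpha$ be the average of $S_\alpha$ over all injective placements of its slots among the $m$ copies. Then

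$$
\hat P=\sum_\alpha c_\alpha\hat S_\alpha
$$

is Hermitian and $\langle\hat P\rangle=P(\rho)$. The algorithm applies $e^{-it\hat P}$ and discards the copies. Lemma 1 shows that its error is governed by a variance, however large $\|\hat P\|$ is. Lemma 2 bounds that variance.

**Lemma 1.** *Let $\hat H$ be Hermitian on the copies and the target, let $H$ be Hermitian on the target, and put $\Delta=\hat H-H$. Applying $e^{-it\hat H}$ and discarding the copies implements $e^{-itH}$ with error at most $2t\|\langle\Delta\rangle\|+t^2\|\Delta\|_\rho^2$.*

*Proof.* Two applications of Duhamel's formula give

$$
e^{-it\hat H}=e^{-itH}-i\int_0^te^{-i(t-s)H}\Delta e^{-isH}ds-\int_0^t\!\!\int_0^se^{-i(t-s)H}\Delta e^{-i(s-s')\hat H}\Delta e^{-is'H}ds'ds.
$$

Take the expectation in $\Psi$ and apply Cauchy–Schwarz to the last integrand. The operator $K=\langle e^{-it\hat H}\rangle$ then satisfies

$$
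\|K-e^{-itH}\|\le\mu:=t\|\langle\Delta\rangle\|+\tfrac12t^2\|\Delta\|_\rho^2.
$$

Tracing out the copies and their purification in a basis containing $\Psi$ shows that $K$ is a Kraus operator of the channel. On any pure input, including one entangled with a reference, its contribution is within $2\mu$ of the ideal output in trace norm. The other contributions are positive and have total trace at most $2\mu$. The diamond distance is thus at most $4\mu$. ∎

The same bound holds for controlled evolution, and when a known target Hamiltonian is added to both $\hat H$ and $H$.

Let $\mathsf E_i$ take the expectation of copy $i$ in $\rho$, leaving the identity in its place. Let $S^{\rm sym}_\alpha$ be the average of $S_\alpha$ over permutations of its slots. Define the following operator on $s$ copies and the target:

$$
G_s=\sum_{|\alpha|\ge s}c_\alpha\binom{|\alpha|}{s}\mathsf E_{s+1}\cdots\mathsf E_{|\alpha|}S^{\rm sym}_\alpha.
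$$

**Lemma 2.** *For $m\ge N$, the variance $V=\|\hat P-P(\rho)\|_\rho^2$ satisfies*

$$
V\le\sum_{s=1}^N\binom ms^{-1}\|G_s\|_\rho^2,\tag{3}
$$

$$
V\le\frac1m\|G_1-\langle G_1\rangle\|_\rho^2+\frac{p'(1)^2}{m^2}.\tag{4}
$$

*Proof.* For a set $I$ of copies, put $Y_I=\prod_{i\in I}(1-\mathsf E_i)\prod_{i\notin I}\mathsf E_iY$. Then $Y=\sum_IY_I$. For $I\ne J$, averaging first over a copy in exactly one of the two sets gives $\langle Y_I^\dagger Y_J\rangle=0$. Hence $\langle Y^\dagger Y\rangle=\sum_I\langle Y_I^\dagger Y_I\rangle$.

A random $r$-subset of the copies contains a given $s$-set $I$ with probability $\binom rs/\binom ms$. Therefore $\hat P_I$ equals $\binom ms^{-1}(G_s)_{\{1,\dots,s\}}$, placed on $I$. Summing over nonempty $I$ proves (3). The sets of size one give the first term of (4).

For $r=|\alpha|$, the components of $\hat S_\alpha$ with $|I|\ge2$ have total second moment

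$$
\sum_{s=2}^r\frac{\binom rs}{\binom ms}\sum_{\substack{I\subseteq\{1,\dots,r\}\\|I|=s}}\big\langle(S_\alpha^{\rm sym})_I^\dagger(S_\alpha^{\rm sym})_I\big\rangle\le\frac{r^2}{m^2}.
$$

By the triangle inequality, the corresponding part of $\hat P$ has seminorm at most $\sum_\alpha|c_\alpha||\alpha|/m=p'(1)/m$. ∎

### A. Arbitrary states

The cost for unrestricted states is governed by

$$
\Gamma=\max_{0\le x\le1}x(1-x)\,p'(x)^2.
$$

Since $x^{2r-1}(1-x)\le1/(2r)$, we always have $\Gamma\le N\|c\|_1^2/2$. The value can be much smaller. For example, $\Gamma=O(1)$ for every $N$ if the terms of degree $r$ have total weight $O(r^{-3/2})$.

**Theorem 1.** *For every $P$ and in every dimension, $m\ge\max\{N,125\,\Gamma t^2/\epsilon\}$ copies suffice to simulate $e^{-itP(\rho)}$ with error $\epsilon$ on all states.*

*Proof.* Relabel the basis so that $x=\rho_{11}$ is the largest diagonal entry. Then $|\rho_{jk}|\le1/2$ for $(j,k)\ne(1,1)$.

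A monomial contributes one term to $G_1$ for each slot, with all other slots averaged. The summands with $j=k=1$ add up to $|1\rangle\langle1|\otimes|1\rangle\langle1|$ times a number of modulus at most $p'(x)$. After centering, their seminorm is at most $p'(x)\sqrt{x(1-x)}\le\sqrt\Gamma$.

Now fix $\alpha$ and omit the summand $j=k=1$. The slots of the first type contribute $\sum_j|j\rangle\langle j|\otimes|j\rangle\langle w_j|$. Such slots occur only if $\alpha_2\ge1$, so $|(w_j)_k|\le\alpha_1\rho_{jj}^{\alpha_1-1}\rho_{kk}$. Consequently,

$$
\|w_1\|\le\alpha_1x^{\alpha_1-1}(1-x)\le1,\qquad\|w_j\|\le\alpha_12^{1-\alpha_1}\le1\quad(j\ne1).
$$

This contribution has operator norm at most one. Taking adjoints gives the same bound for the second type. The third type contributes a swap operator whose entries have modulus at most $\alpha_32^{1-\alpha_3}\le1$.

It follows that $\|G_1-\langle G_1\rangle\|_\rho\le\sqrt\Gamma+3\|c\|_1$. Moreover, $\|c\|_1=\int_0^1p'\le\pi\sqrt\Gamma$, and evaluation at $1-1/(2N)$ gives $p'(1)^2\le16N\Gamma$. Equation (4) now yields

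$$
V\le\big[(1+3\pi)^2+16\big]\Gamma/m\le125\,\Gamma/m,
$$

and Lemma 1 completes the proof. ∎

### B. Flat states

Call $\rho$ *$n$-flat* if $\rho_{jj}\le1/n$ for all $j$. In view of Eq. (2), we rescale the coefficients and write

$$
c_\alpha=n^{|\alpha|-1}a_\alpha,\qquad f(z)=\sum_\alpha|a_\alpha|z^{|\alpha|},\qquad F_s=f^{(s)}(1).
$$

Thus $p(x)=f(nx)/n$. By rescaling time we may assume $f(1)\le1$. Set

$$
M_s=\left(\frac{n^{s-1}t^2F_s^2}{s!\,\epsilon}\right)^{1/s},\qquad M=\max_{1\le s\le N}M_s.
$$

From $F_s\le N^{s-1}F_1$ we obtain

$$
M_s^s\le(nN^2)^{s-1}M_1.\tag{5}
$$

For fixed $f$ of degree $N$, $M_s$ has order $n(t^2/\epsilon n)^{1/s}$, which is monotone in $s$. In that case $M$ has order $t^2/\epsilon+n^{1-1/N}(t^2/\epsilon)^{1/N}$.

**Theorem 2.** *On $n$-flat states of any dimension $d$, the following hold for simulation with error $\epsilon$.*

*(a) A Hadamard polynomial can be simulated from any number $m\ge\max\{2N,4M\}$ of copies.*

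*(b) It can also be simulated from $m=O(N+M)$ copies with $(1+t)\operatorname{poly}\big(m,\log d,\log\frac{2+t}\epsilon\big)$ gates.*

*(c) A general polynomial in $\odot$ and $\oslash$ can be simulated from $O(nN^2+nF_1^2t^2/\epsilon)$ copies.*

*Proof.* (a) Regard $P$ also as the scalar polynomial $\sum_rc_rz^r$. Then

$$
G_s=\sum_{j,k}\frac{P^{(s)}(\rho_{jk})}{s!}\,|k\rangle\langle j|^{\otimes s}\otimes|j\rangle\langle k|.
$$

The matrix $\langle G_s^\dagger G_s\rangle$ is diagonal, with entries $\sum_j\rho_{jj}^s|P^{(s)}(\rho_{jk})/s!|^2$. Flatness gives $|P^{(s)}(\rho_{jk})|\le n^{s-1}F_s$ and $\sum_j\rho_{jj}^s\le n^{1-s}$. By (3),

$$
V\le\bar V:=\sum_{s=1}^N\binom ms^{-1}\frac{n^{s-1}F_s^2}{s!^2}.
$$

For $m\ge2N$ we have $t^2\bar V\le\epsilon\sum_{s\ge1}(2M/m)^s$. This is at most $\epsilon$ when $m\ge4M$, so Lemma 1 applies.

(b) We remove the rare configurations on which $\hat P$ is large. For a basis string $\mathbf x$ of the copies, let $W(\mathbf x)$ be the sum of $w_I=|c_{|I|}|/\binom m{|I|}$ over all sets $I$ with $1\le|I|\le N$ on which $\mathbf x$ is constant.

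View $W$ as a diagonal operator. Its mean is $\sum_jp(\rho_{jj})\le1$. The proof of (3) applies to $W$, with $G_s$ replaced by $\sum_jp^{(s)}(\rho_{jj})|j\rangle\langle j|^{\otimes s}/s!$. Hence $\operatorname{Var}W\le\bar V$.

Put $B=\max\{2,1/t\}$ and let $\Pi$ project onto $W\le B$. Where $W>B$ we have $W\le2(W-\langle W\rangle)$, so

$$
\langle\Pi^\perp\rangle\le4\bar V/B^2,\qquad\langle W\Pi^\perp\rangle\le4\bar V/B.
$$

The row and the column of $\hat P$ indexed by $(\mathbf x,k)$ have absolute sum at most $W(\mathbf x)$. Cauchy–Schwarz therefore gives $|\langle\xi|\hat P|\xi'\rangle|\le\|W^{1/2}\xi\|\|W^{1/2}\xi'\|$ for all vectors $\xi,\xi'$. In particular,

$$
\|\Pi\hat P\Pi^\perp\|_\rho\le2\sqrt{\bar V},\qquad\|\langle\Pi^\perp\hat P\Pi^\perp\rangle\|\le4\bar V/B,\qquad\|P(\rho)\|\le1.
$$

With $\Delta=\hat P-P(\rho)$, the operator $\Delta'=\Pi\hat P\Pi-P(\rho)$ can be written in two ways:

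$$
\begin{aligned}
\Delta'&=\Pi\Delta-\Pi\hat P\Pi^\perp-\Pi^\perp P(\rho)\\
&=\Delta-\Pi^\perp\Delta-\Delta\Pi^\perp+\Pi^\perp\hat P\Pi^\perp-2\Pi^\perp P(\rho).
\end{aligned}
$$

The first gives $\|\Delta'\|_\rho\le4\sqrt{\bar V}$, and the second gives $\|\langle\Delta'\rangle\|\le12\bar V/B$. By Lemma 1, evolution under $\Pi\hat P\Pi$ has error at most $40t^2\bar V$. This is at most $\epsilon/2$ for $m\ge\max\{2N,200M\}$.

It remains to implement this evolution. Controlled on $\mathbf x$ with $W(\mathbf x)\le B$, prepare an ancilla in

$$
\sum_I\sqrt{w_I/B}\,|I\rangle+\sqrt{1-W(\mathbf x)/B}\,|\mathrm{fail}\rangle,
$$

where $I$ runs over the sets counted by $W(\mathbf x)$. If $W(\mathbf x)>B$, prepare $|\mathrm{fail}\rangle$. The preparation has polynomial size. One coherently selects one of at most $Nm$ pairs (size, label), prepares the uniform superposition of subsets of that size among the positions with that label, and uncomputes the pair.

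Next, exchange the common label on $I$ with the target label and multiply by the sign of $c_{|I|}$. Send $|\mathrm{fail}\rangle$ to an orthogonal flag, and undo the preparation. The block of this unitary with the ancilla in its initial state is $\Pi\hat P\Pi/B$. Given such a block encoding, qubitization [20] implements the evolution to error $\epsilon/4$ with $O(Bt+\log(2/\epsilon))$ calls. Since $Bt\le2t+1$, compiling each call to sufficient precision proves (b).

(c) Suppose $\alpha_1,\alpha_2\ge1$, and obtain $G$ from $S_\alpha$ by averaging all but $s$ slots. Then $\operatorname{tr}\langle G^\dagger G\rangle$ is a sum over $j,k$ of products of $2|\alpha|-s$ moduli of entries of $\rho$. Each product contains both $\rho_{jj}$ and $\rho_{kk}$, so $\|G\|_\rho^2\le n^{s+2-2|\alpha|}$. By part (a), Hadamard monomials obey this bound too. Thus $\|G_s\|_\rho\le n^{s/2}F_s/s!$ and $V\le n\bar V$. The claim follows from the count in (a) and from (5), with $t^2$ replaced by $nt^2$. ∎

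## IV. Lower bounds

We now show that no simulator, whatever its running time, improves on Theorem 1 or Theorem 2(a) for nonnegative coefficients and small error. We first convert a simulator into an estimator with bias $O(\epsilon)$ and variance $O(\epsilon)$. We then construct inputs on which such an estimator needs many copies.

### A. From simulation to estimation

Each family of inputs below is the image of a family of pure states $\psi$ under a fixed channel. We absorb that channel into the simulator and write $\Psi=\psi^{\otimes m}$. One basis vector $|{\perp}\rangle$ lies in the kernel of every input, so $U|{\perp}\rangle=|{\perp}\rangle$.

**Lemma 3.** *Suppose an $m$-copy simulator has error $\epsilon$ on such a family. Fix vectors $\xi,\xi'$ of norm $O(1)$ and put $g(\psi)=\langle\xi'|U|\xi\rangle$. There is a fixed operator $A$ on the copies such that $\tilde g(\psi)=\langle\Psi|A|\Psi\rangle$ satisfies*

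$$
|\tilde g-g|\lesssim\epsilon,\qquad\|(A-g)\Psi\|+\|(A-g)^\dagger\Psi\|\lesssim\sqrt\epsilon.
$$

*Along smooth paths in the family, $|d\tilde g|\lesssim\sqrt{\epsilon m}\,\|d\psi\|$.*

*Proof.* We may take $\xi,\xi'$ to be unit vectors. Let $T$ be a Stinespring isometry of the simulator, and let $T_\perp=\langle\perp|T|\perp\rangle$, a contraction from the copies to the environment. Then $\mathbf A=(T_\perp^\dagger\otimes1)T$ is a contraction on the copies and the target. If $\mathcal E_\psi$ is the induced channel on the target, then

$$
\langle\chi'|\langle\mathbf A\rangle|\chi\rangle=\langle\chi'|\,\mathcal E_\psi(|\chi\rangle\langle\perp|)\,|\perp\rangle
$$

for all $\chi,\chi'$. Hence $\|\langle\mathbf A\rangle-U\|\le2\epsilon$. Expanding the square gives $\|(\mathbf A-U)(\Psi\otimes\xi)\|^2\le4\epsilon$, and likewise for the adjoint with $\xi'$. So $A=\langle\xi'|\mathbf A|\xi\rangle$ has the stated properties.

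The component of $d\Psi$ orthogonal to $\Psi$ has norm at most $\sqrt m\|d\psi\|$, and only this component changes $\tilde g$. Cauchy–Schwarz gives the last claim. ∎

A mixture $\rho_x=x\sigma+(1-x)\sigma'$ of two fixed states is a fixed channel applied to $(\sqrt x,\sqrt{1-x})$. Lemma 3 therefore gives

$$
|g(x_1)-g(x_0)|\lesssim\epsilon+\sqrt{\epsilon m}\int_{x_0}^{x_1}\frac{dx}{\sqrt{x(1-x)}}.\tag{6}
$$

The higher-order terms of Eq. (1) require many unknown parameters. For $0<u\le1/2$, consider

$$
\psi_\phi=\sqrt{1-u}\,|0\rangle+\sqrt{u/k}\sum_{j=1}^ke^{i\phi_j}|j\rangle,\qquad\beta=mu/k.\tag{7}
$$

Fix an integer $q\ge1$. Let $\mathbb E_\eta$ denote expectation over independent angles with density $(1+\eta\cos q\phi)/2\pi$.

**Lemma 4.** *In the setting of Lemma 3 for the family (7), and for $0\le\eta\le1/2$,*

$$
|\mathbb E_\eta g-\mathbb E_0g|\lesssim\epsilon+\eta\sqrt{\epsilon(1+\beta)\,k\beta^q/q!}.
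$$

*The last term may be omitted if $m<q$.*

*Proof.* Replace $g$ by $\tilde g$ at a cost $O(\epsilon)$. This is a trigonometric polynomial of degree at most $m$ in each angle, which settles the case $m<q$. Otherwise we bound the derivative of $\mathbb E_\eta\tilde g$ at each $\eta\in[0,1/2]$.

The density of each angle lies between $1/2$ and $3/2$ times the uniform density. Wirtinger's inequality and subadditivity of variance give $\operatorname{Var}_\eta\tilde g\le3\,\mathbb E_\eta\|\nabla\tilde g\|^2$, which is $O(\epsilon\beta)$ by Lemma 3. With $\tau_\eta=\mathbb E_\eta|\Psi\rangle\langle\Psi|$ and $A_0=A-\mathbb E_\eta\tilde g$, it follows that

$$
\operatorname{tr}\big[\tau_\eta(A_0^\dagger A_0+A_0A_0^\dagger)\big]\lesssim\epsilon(1+\beta).\tag{8}
$$

Let $\nu_l=e^{-\beta}\beta^l/l!$ and define the coherent state $|\phi\rangle=\sum_l\sqrt{\nu_l}e^{il\phi}|l\rangle$. In the occupation-number basis, $\Psi=\Lambda\bigotimes_j|\phi_j\rangle$ for a fixed nonnegative diagonal operator $\Lambda$. At total occupation $l$, the entry of $\Lambda^2$ is

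$$
\frac{\Pr[\mathrm{Bin}(m,u)=l]}{\Pr[\mathrm{Poi}(mu)=l]}=\frac{\Pr[\mathrm{Poi}(m-mu)=m-l]}{\Pr[\mathrm{Poi}(m)=m]}=O(1),
$$

by Stirling's formula and $u\le1/2$. Thus $\tau_\eta=\Lambda\sigma_\eta^{\otimes k}\Lambda$, where $\sigma_\eta=\mathbb E_\eta|\phi\rangle\langle\phi|$.

We have $\sigma_0=\operatorname{diag}(\nu)$ and $\partial_\eta\sigma_\eta=\frac12(Z\sigma_0^{1/2}+\sigma_0^{1/2}Z^\dagger)$, where

$$
Z=\sum_l\sqrt{\nu_{l+q}}\,|l+q\rangle\langle l|,\qquad\|Z\|_2^2=\sum_{l\ge q}\nu_l\le\beta^q/q!.
$$

Since $\sigma_0\le2\sigma_\eta$, we can write $\sigma_0^{1/2}=Y\sigma_\eta^{1/2}$ with $\|Y\|\le\sqrt2$. Put $R=(\sigma_\eta^{1/2})^{\otimes k}$. Let $\mathbf Z$ be the sum of the $k$ operators obtained from $R$ by replacing one factor with $ZY$. These operators are orthogonal, because $\operatorname{tr}(ZY\sigma_\eta^{1/2})=\operatorname{tr}(Z\sigma_0^{1/2})=0$. Therefore

$$
\partial_\eta\tau_\eta=\tfrac12\Lambda(\mathbf ZR+R\mathbf Z^\dagger)\Lambda,\qquad\|\mathbf Z\|_2^2\le2k\beta^q/q!.
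$$

Finally, $\partial_\eta\mathbb E_\eta\tilde g=\operatorname{tr}(A_0\,\partial_\eta\tau_\eta)$. By Cauchy–Schwarz and (8), its modulus is $O\big(\sqrt{\epsilon(1+\beta)}\,\|\mathbf Z\|_2\big)$. Integrate over $\eta$. ∎

The last lemma lets us evaluate the ideal evolution on random inputs, even at long times. Put

$$
\omega(x)=\frac{e^{-ix}-1}{x}=-i\int_0^1e^{-isx}ds.
$$

The integral shows that $\|\omega(Q)-\omega(Q')\|\le\frac12\|Q-Q'\|$ for Hermitian $Q,Q'$.

**Lemma 5.** *Let $Q$ be a random Hermitian matrix, and let $v$ be a unit eigenvector of $\mathbb EQ$ with eigenvalue $\lambda>0$. Then*

$$
\|\mathbb E\,\omega(Q)v-\omega(\lambda)v\|\le\lambda^{-1}\,\mathbb E\|Q-\mathbb EQ\|^2.
$$

*The same holds for the complex conjugate of $\omega$.*

*Proof.* The divided difference of $\omega$ is

$$
h(x)=\frac{\omega(x)-\omega(\lambda)}{x-\lambda}=-\frac i\lambda\int_0^1e^{-isx}\big(e^{-i(1-s)\lambda}-1\big)ds,
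$$

so $\|h(Q)-h(Q')\|\le\|Q-Q'\|/\lambda$. Now $\omega(Q)v-\omega(\lambda)v=h(Q)(Q-\mathbb EQ)v$. Inside the expectation, $h(Q)$ may be replaced by $h(Q)-h(\mathbb EQ)$, which proves the bound. The conjugate case is identical. ∎

### B. Arbitrary states

From here on, $\epsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 3.** *Suppose all $c_\alpha\ge0$ and $\epsilon\le\epsilon_0\min\{1,\Gamma t^2/N\}$. In every sufficiently large dimension, the least number of copies that simulates $e^{-itP(\rho)}$ with error $\epsilon$ on all states is $\Theta(\Gamma t^2/\epsilon)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, mix $|1\rangle\langle1|$, with weight $x$, and the maximally mixed state on $d-2$ other basis vectors. Then $\|(P(\rho_x)-p(x))|1\rangle\|\le\|c\|_1/\sqrt{d-2}$. For large $d$, the function $g(x)=\langle1|U|1\rangle$ is thus within $\epsilon$ of $e^{-itp(x)}$.

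Each function $x^{r-1/2}\sqrt{1-x}$ increases up to $1-1/(2r)$ and decreases afterwards. Hence $\Gamma$ is attained at some $x_0\in[\frac12,1-\frac1{2N}]$. On $[x_0,\frac{1+x_0}2]$ we have $p'(x)\sqrt{x(1-x)}\ge\sqrt{\Gamma/2}$, and $p$ grows by at least $\sqrt{\Gamma/(8N)}$. Choose $x_1$ in this interval with

$$
t\big(p(x_1)-p(x_0)\big)=D:=\min\big\{1,t\sqrt{\Gamma/(8N)}\big\}.
$$

Equation (6) gives $D\lesssim\epsilon+D\sqrt{\epsilon m/(t^2\Gamma)}$. Since $\epsilon\lesssim\epsilon_0D$, we obtain $m\gtrsim\Gamma t^2/\epsilon$. ∎

In particular, $\rho^{\odot N}$ costs $\Theta(Nt^2/\epsilon)$ copies.

### C. Flat states

**Theorem 4.** *Let $f(z)=\sum_{r=1}^Na_rz^r$ with $a_r\ge0$ and $f(1)=1$. Let $n\ge2$, $d\ge2n+1$, $t\ge1$ and $\epsilon\le\epsilon_0a_N/N^3$. Every simulator of $P(\rho)=\sum_ra_rn^{r-1}\rho^{\odot r}$ with error $\epsilon$ on $n$-flat states uses $m=\Omega(N+M)$ copies. Together with Theorem 2, this establishes Eq. (1).*

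*Proof.* Every input below consists of a block on at most $n$ coordinates. It is completed to unit trace by a multiple of the identity on $n$ further coordinates.

*Step 1: the term $M_1$.* Let $\xi$ be the uniform unit vector on $\lfloor n/2\rfloor$ coordinates, and put $w=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. Take the block $x|\xi\rangle\langle\xi|$ with $w(1-\frac1{2N})\le x\le w$. Then $\langle\xi|U|\xi\rangle=e^{-itwf(x/w)}$.

The phase has derivative at least $tF_1/2$ in modulus, and $tF_1\ge1$. So it changes by $1/(12N)$ on a subinterval of length $O(1/(NtF_1))$. Equation (6) gives $m\gtrsim M_1$.

If $m\ge nN^2$, the theorem now follows from (5). We therefore assume $m<nN^2$. Then $m\gtrsim M_1\ge t^2/\epsilon$ implies

$$
\epsilon+t^2/n\lesssim N^2\epsilon\le\epsilon_0a_N/N.\tag{9}
$$

In particular, $\lfloor n/(4t)\rfloor>N$.

Fix $1\le q\le N$ and define

$$
\delta_0=\frac q{2N},\qquad\Sigma=\frac{tF_q\delta_0^q}{4^q\,q!},\qquad J=\sqrt{\frac{\epsilon n}{q!}\Big(\frac{\delta_0^2m}{n}\Big)^q}.
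$$

We will prove $m\ge N$ and

$$
\Sigma\le C^qJ,\tag{10}
$$

where $C$ denotes an absolute constant that may change between lines. Squaring (10) gives $M_q\le16C^2m$, as required.

*Step 2: a family of inputs.* Let $N<k\le n/4$ and $\delta\in\{\delta_0,2\delta_0\}$, and put $z(\phi)=1-\delta+\delta e^{i\phi}$. Form $y\in\mathbb C^{3k}$ from three groups of $k$ entries:

- the constant value $1$;
- the equally spaced values $z(2\pi j/k)$;
- the unknown values $z(\phi_j)$.

Let $y'\in\mathbb C^k$ have entries $z(\phi_j+\pi)$, and use the block $\frac1n(yy^\dagger\oplus y'y'^\dagger)$. The resulting state is $n$-flat.

The angle $\phi_j$ enters the vector $(y,y')$ only along the antisymmetric combination of its two coordinates, and the fixed part of the vector is orthogonal to these combinations. The family is therefore obtained by a fixed channel from (7), with $u=2k\delta^2/n\le1/2$. Since $\beta\le8\delta_0^2m/n\le2q^2$, Lemma 4 gives

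$$
|\mathbb E_\eta g-\mathbb E_0g|\lesssim\epsilon+\eta\,C^qJ.\tag{11}
$$

Define the $3k\times N$ matrix $X_{jr}=\sqrt{ta_r/n}\,y_j^r$, and put $Q=X^\dagger X$. On the first $3k$ coordinates,

$$
tP(\rho)=XX^\dagger,\qquad U-1=X\omega(Q)X^\dagger.
$$

The random part of $Q$ is a sum of $k$ independent matrices of Hilbert–Schmidt norm at most $t/n$. With $Q_\eta=\mathbb E_\eta Q$, this gives

$$
\mathbb E_\eta\|Q-Q_\eta\|^2\le t^2/n.\tag{12}
$$

Write $z(\phi)^r=\sum_lb_r(l)e^{il\phi}$, where $b_r$ is the $\mathrm{Bin}(r,\delta)$ distribution, and put $\theta=tk/n$. Because $k>N$, averaging over the equally spaced group is exact, and

$$
(Q_\eta)_{rr'}=\theta\sqrt{a_ra_{r'}}\Big(1+2\sum_lb_r(l)b_{r'}(l)+\frac\eta2\sum_{|l-l'|=q}b_r(l)b_{r'}(l')\Big).\tag{13}
$$

The bracket lies in $[1,3]$. The largest eigenvalue $\lambda_\eta$ of $Q_\eta$ thus lies in $[\theta,3\theta]$ and has a nonnegative unit eigenvector $v_\eta$. Writing $o=\sum_r\sqrt{a_r}(v_\eta)_r$, we have $\lambda_\eta\le3\theta o^2$ and $\lambda_\eta(v_\eta)_r\ge\theta o\sqrt{a_r}$. Hence

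$$
(v_\eta)_r\ge\sqrt{a_r/27}.\tag{14}
$$

Let $X_0$ consist of the $2k$ known rows of $X$. The density of each angle is at most $3/2$ times uniform, so $\lambda_\eta v_\eta v_\eta^\dagger\le Q_\eta\le3X_0^\dagger X_0$. There is consequently a vector $\xi_\eta$, supported on the known coordinates and independent of the angles, such that

$$
X^\dagger\xi_\eta=\sqrt{\lambda_\eta}\,v_\eta,\qquad\|\xi_\eta\|\le\sqrt3.
$$

Below we apply (11) to matrix elements of $U-1$. These differ from matrix elements of $U$ by constants, which cancel.

*Step 3: detecting a change of eigenvector.* Take $k=\lfloor n/(4t)\rfloor$, $\delta=q/N$ and $\eta=1/2$. Then $\theta\in[\frac18,\frac14]$ and $|\omega(\lambda_\eta)|\ge\frac12$. Let $\xi'$ equal $k^{-1/2}$ on the unknown group, $-k^{-1/2}$ on the equally spaced group, and zero elsewhere. The vector $\zeta=X^\dagger\xi'$ satisfies

$$
\mathbb E_0\zeta=0,\qquad\mathbb E_\eta\zeta_r=\tfrac14\sqrt{\theta a_r}\,b_r(q).
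$$

Under either distribution, $\mathbb E\|\zeta-\mathbb E\zeta\|^2\le t/n$. Consider

$$
g=\langle\xi'|(U-1)|\xi_\eta\rangle=\sqrt{\lambda_\eta}\,\langle\zeta|\omega(Q)|v_\eta\rangle.
$$

Replacing $\zeta$ by its mean changes either expectation of $g$ by a covariance. By (12), the Lipschitz bound on $\omega$ and $t\ge1$, this covariance is $O(t^2/n)$. So $\mathbb E_0g=O(t^2/n)$, while Lemma 5 and (14) give $a_Nb_N(q)\lesssim|\mathbb E_\eta g|+t^2/n$.

The integer $q$ is a mode of $\mathrm{Bin}(N,q/N)$, so $b_N(q)\ge1/(N+1)$. We apply (11) and use (9) to absorb the error terms, obtaining

$$
a_N/N\le C^qJ.
$$

This proves (10) when $\Sigma\le a_N/N$. If $m<N$, the same argument with $q=N$ and the last assertion of Lemma 4 gives a contradiction. Hence $m\ge N$.

*Step 4: detecting a change of eigenvalue.* Suppose $\Sigma>a_N/N$. Take $k=\lfloor n/4\rfloor$ and $\delta=\delta_0$, so that $\theta\ge t/8$. By the variational principle, (13) and (14),

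$$
\lambda_\eta-\lambda_0\ge\frac{\theta\eta}{54}\sum_{r,r'}a_ra_{r'}b_r(q)b_{r'}(0)\ge\frac{\theta\eta}{54}(1-\delta_0)^{2N}\frac{F_q\delta_0^q}{q!}\ge\frac{\eta\Sigma}{432}.
$$

Here we used $1-\delta_0\ge4^{-\delta_0}$, which holds for $\delta_0\le1/2$. By continuity, some $\eta\le1/2$ satisfies

$$
\lambda_\eta-\lambda_0=D:=\min\{1,\Sigma\}/864,\qquad\eta\le432D/\Sigma.
$$

For this $\eta$, take

$$
g=\langle\xi_\eta|(U-1)|\xi_0\rangle=\sqrt{\lambda_0\lambda_\eta}\,\langle v_\eta|\omega(Q)|v_0\rangle.
$$

Apply Lemma 5 to $v_0$ under $\mathbb E_0$, and its conjugate version to $v_\eta$ under $\mathbb E_\eta$. With (12), this gives

$$
\mathbb E_\eta g-\mathbb E_0g=\sqrt{\lambda_0\lambda_\eta}\,\langle v_\eta|v_0\rangle\big(\omega(\lambda_\eta)-\omega(\lambda_0)\big)+O(t^2/n).
$$

The overlap is at least $1/27$ by (14), and direct calculation shows that

$$
\lambda_\eta\big(\omega(\lambda_\eta)-\omega(\lambda_0)\big)=D\big(e^{-i\lambda_0}\omega(D)-\omega(\lambda_0)\big).
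$$

Now $|\omega(x)|=|\sin(x/2)|/(x/2)$, with $D\le1/864$ and $\lambda_0\ge1/8$. So $|\omega(D)|-|\omega(\lambda_0)|$ is bounded below by a positive absolute constant. Equation (11) yields

$$
D\lesssim\epsilon+t^2/n+(D/\Sigma)\,C^qJ.
$$

Since $D\ge a_N/(864N)$, the first two terms are absorbed by (9). This proves (10) in the remaining case. ∎

## V. Multi-layer ReLU networks

We return to the kernel (2). The lower bound in this section uses real training inputs of equal norm.

**Theorem 5.** *Consider simulating $K^L/\operatorname{tr}K^L$ from copies of $K^0/\operatorname{tr}K^0$, for $n$ inputs of equal norm.*

*(a) For every depth $L$, it suffices to have $O(N^2n^{1-1/N})$ copies, where $N=\lceil2t/\epsilon\rceil$.*

*(b) Fix a network of depth $L\ge1$ on unit inputs in $\mathbb R^2$, a time $t>0$ and an integer $q\ge2$. There is an $\epsilon>0$ at which $\Omega(n^{1-1/q})$ copies are necessary as $n\to\infty$. The implied constant may depend on these fixed parameters.*

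*Proof.* (a) Write $f_L=\sum_{r\ge0}a_rz^r$. Since $f_L'(1)\le1$, we have $\sum_{r>N}a_r\le1/N$. Each matrix $n^{r-1}\rho^{\odot r}$ is positive semidefinite with unit trace, so truncation at degree $N$ costs at most $t/N\le\epsilon/2$. The constant term is a known Hamiltonian and adds no error in Lemma 1.

Apply Theorem 2(a) to the remaining terms with error $\epsilon/2$. Then $M_1\le2t^2/\epsilon\le N^2$, and (5) gives $M\le N^2n^{1-1/N}$.

(b) We compare two ensembles that agree unless a label is repeated often, as in Refs. [17,18]. For inputs $(\cos\phi_j,\sin\phi_j)$, we have $n\rho_{jk}=1-\gamma_0+\gamma_0\cos(\phi_j-\phi_k)$ for some $\gamma_0\in(0,1]$. The target Hamiltonian is $H_{jk}=h(\phi_j-\phi_k)/n$ for a fixed function $h$. By Section II A, its Fourier coefficients $\hat h_l$ are nonnegative, sum to one, and are positive for even $l$.

Draw the angles independently, either uniformly from the circle or uniformly from the multiples of $\pi/q$. The uniform vector $|+\rangle$ satisfies $\mathbb E\|(H-\lambda)|+\rangle\|^2=O(1/n)$, where $\lambda=\hat h_0$ in the first ensemble and $\lambda=\sum_l\hat h_{2ql}$ in the second. The difference $D$ of these values is positive and tends to zero as $q$ grows. Increasing $q$ only strengthens the claim, so we may assume $tD\le1$.

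We also have $\|H|1\rangle\|\le n^{-1/2}$. On the target state proportional to $|+\rangle+|1\rangle$, the two averaged ideal outputs are therefore at trace distance $\sin(tD/2)+o(1)$.

The input state has a purification $n^{-1/2}\sum_j|j\rangle|y_j\rangle$, where

$$
y_j=\big(\sqrt{1-\gamma_0},\ \sqrt{\gamma_0}\cos\phi_j,\ \sqrt{\gamma_0}\sin\phi_j\big).
$$

In $m$ copies, the strings in which some label occurs at least $q$ times have total weight at most $m^q/n^{q-1}$. After they are projected out, the density matrix has trigonometric degree less than $2q$ in each angle, so its two averages coincide. The averaged inputs are thus at trace distance $O\big(\sqrt{m^q/n^{q-1}}\big)$. Taking $\epsilon=\frac14\sin(tD/2)$ and using contractivity of trace distance proves the claim. ∎

## VI. Conclusions

Coupling the target to all copies at once makes the error of sample-based simulation depend on a variance instead of an operator norm. For degree-$N$ kernels on $n$ data points, this lowers the dependence on $n$ from $n^{2N-2}$ to $n^{1-1/N}$, and Eq. (1) gives the optimal number of copies up to an absolute constant. For deep ReLU networks the upper bound is independent of depth. At small constant error, however, no simulator that works for all training sets can use a number of copies polylogarithmic in $n$.

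Some cases remain open. Our lower bounds assume nonnegative coefficients, and cancellations may make signed polynomials cheaper. Theorem 4 requires $\epsilon\le\epsilon_0a_N/N^3$ and uses complex states with nonconstant diagonal. We have not proved a matching lower bound for Theorem 2(c), or determined the exact dependence on $t$ and $\epsilon$ for ReLU kernels.
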